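\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{theoremBY}{Theorem 2.3 in \cite{BY}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\tu}{\tilde u}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Dimensionality reduction, optimality, and monotone risk\\ in overparameterized regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares can get worse when it is given more samples or more features. Regression on the leading principal components (PCA-OLS) is known to soften this double descent, but existing results bound its risk or compute its limit. They do not show that the risk goes down. We prove that it does, at every finite size and with no assumption on the spectrum. For Gaussian features and isotropic random coefficients, the risk of optimally truncated PCA-OLS is nonincreasing in the number of samples, for every covariance matrix. It is also nonincreasing as independent blocks of features are added, in any order. For correlated features from a Gaussian factor model whose label favors the stronger factors, with components extracted from the training and test features together, PCA has the smallest risk among all rank-$k$ projections computed from the sample covariance, and more features never hurt. A dual statement gives a monotone learning curve for a generative regression. The main tool is a theorem about PCA itself: given the sample eigenvalues, the true variances along the sample principal components are, in expectation, always in the right order. It implies that PCA is exactly minimax for every population spectrum, and its proof uses Dyson Brownian motion.
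\end{abstract}

\section{Double descent and monotonicity in regression}\label{sec:intro}

A regression method ought to improve when it has more to work with. Ordinary least squares (OLS) does not. Its risk climbs as the number of samples $n$, or the number of features $p$, grows toward the interpolation threshold \cite{BHMM,BHX,HMRT}. Deciding which learning rules are free of such reversals is a basic problem \cite{VML}, and it has been solved for few of the rules in everyday use. For optimally tuned ridge regression, Nakkiran et al.\ \cite{NVKM} proved monotonicity in $n$ and in model size when the features are isotropic Gaussian. One can also force asymptotic monotonicity on a method by subsampling and cross-validation \cite{PKWR}, at the price of changing the method.

The other classical remedy is to discard the directions of low variance. Huang, Hogg and Villar \cite{HHV} bounded the risk of OLS on the leading sample principal components (PCA-OLS, or principal component regression) under conditions on the spectrum. Their simulations show more than boundedness: the curves decrease in both $n$ and $p$. They asked for conditions on the data under which the decrease in $p$ can be proved. Forecasters face the same question, and Boivin and Ng \cite{BN} found that additional series can make principal-component forecasts worse. We therefore ask: Can more samples hurt PCA-OLS (RQ1)? Can more features (RQ2)?

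Much has been learned about PCA-OLS since \cite{HHV}. Hucker and Wahl \cite{HW} gave high-probability risk bounds. Gedon et al.\ \cite{GRS} analyzed the limiting risk in the spiked model, and Green and Romanov \cite{GR} computed it for general spectra. Kim et al.\ \cite{KFBLW} showed that PCA-OLS is within a constant factor of every monotone spectral filter. None of these results determines the sign of the change in risk when one sample or one feature is added.

Two standard arguments for monotonicity are unavailable. PCA-OLS is not the Bayes predictor, so it does not automatically benefit from information. Its error is not an operator monotone function of $X^\top X$ either, because a new sample can rotate the retained subspace the wrong way. We show that such rotations cannot do harm on average.

Section~\ref{sec:setup} defines the estimators and Section~\ref{sec:contrib} lists the contributions. Section~\ref{sec:order} states the theorem on PCA. Sections~\ref{sec:mono} and~\ref{sec:factor} apply it to regression, and Section~\ref{sec:hurt} gives counterexamples outside the hypotheses. The proofs are in the appendices.

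\section{Regression on principal components: Setup and methods}\label{sec:setup}

Let $X\in\R^{n\times p}$ have i.i.d.\ rows drawn from $\mathcal N(0,C)$, with $C\succ0$, and let
\[
Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n).
\]
Write $S=X^\top X=\sum_{i=1}^p l_i\tu_i\tu_i^\top$ with $l_1\ge\dots\ge l_p\ge0$, and $\tilde P_k=\sum_{i\le k}\tu_i\tu_i^\top$. The nonzero $l_i$ are almost surely distinct. The \emph{risk} of a method is $\Risk=\E(y_*-\hat y_*)^2$, where $(x_*,y_*)$ is a fresh sample and the expectation is over all sources of randomness.

We call $\beta$ \emph{isotropic} if it is independent of the features and the noise, and $\E\beta\beta^\top=\alpha^2I$ with $\alpha>0$. This is the average-case model of \cite[Theorem~3]{HHV} and \cite{XH}. We put $\theta=\sigma^2/\alpha^2$.

\paragraph{Spectral filters:} A measurable function $g$ with $g(0)=0$ defines $\hat\beta=g(S)S^\dagger X^\top Y$. Then $\hat\beta-\beta=(g(S)-I)\beta+g(S)S^\dagger X^\top\epsilon$. For isotropic $\beta$ this gives
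\begin{equation}\label{eq:risk}
\E\big[(y_*-\hat y_*)^2\mid X\big]=\sigma^2+\alpha^2\tr\big(Cf_g(S)\big),\qquad f_g(l)=(1-g(l))^2+\frac{\theta\,g(l)^2}{l},
\end{equation}
with $f_g(0)=1$.

\paragraph{PCA-OLS:} For a threshold $t\ge0$ and a rank $1\le k\le p$, the method PCA-OLS$(t,k)$ regresses $Y$ on the scores $X\tu_i$ with $i\le k$ and $l_i>t$. The same calculation gives the conditional risk
\begin{equation}\label{eq:pcarisk}
\sigma^2+\alpha^2\sum_{i=1}^p\phi_i(l_i)\,\tu_i^\top C\tu_i,\qquad
\phi_i(l)=\begin{cases}\theta/l& i\le k\text{ and }l>t,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
Keeping component $i$ lowers this risk exactly when $l_i>\theta$. Hence PCA-OLS$(\theta,p)$ is the best of all rules that choose the number of components from $X$, including rules that know $C$. We call it \emph{optimally truncated}.

\paragraph{Pooled projection methods:} Let $\bar X\in\R^{(n+1)\times p}$ be $X$ with the row $x_*^\top$ appended. A pooled projection method computes $\Pi\in\R^{p\times k}$ from $\bar X^\top\bar X$, possibly with independent randomness, such that $\bar X\Pi$ has rank $k$. It predicts $\hat y_*=x_*^\top\Pi(X\Pi)^\dagger Y$. Examples are random projections, feature subsets, sparse PCA and PCA of rescaled features. \emph{Pooled PCA-OLS} takes for $\Pi$ the top $k$ eigenvectors of $\bar X^\top\bar X$. Extracting components from training and test features together is the usual practice in factor-based forecasting \cite{SW}.

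\paragraph{Generative regression:} Fit latent variables $Z\in\R^{n\times k}$ and loadings $Q\in\R^{k\times p}$, $q\in\R^k$ by
\begin{equation}\label{eq:gen}
\min_{Z,Q,q}\ \|X-ZQ\|_F^2+\|Y-Zq\|^2,\qquad\text{and predict}\quad \hat y_*=x_*^\top Q^\dagger q.
\end{equation}
This is the generative model of \cite{HHV} with its constraint $Zq=Y$ replaced by a squared error. It is also known as truncated total least squares \cite{FGHO}.

\section{Ordering, optimality, and monotone risk: Contributions}\label{sec:contrib}

By \eqref{eq:pcarisk}, the risk depends on the true variances $\tu_i^\top C\tu_i$ along the sample components. In a given sample these need not be sorted. Theorem~\ref{thm:order} shows that their conditional expectations, given the sample eigenvalues, always are. It follows that PCA is an exactly optimal estimator of a subspace (Corollary~\ref{cor:opt}).

Theorem~\ref{thm:samples} answers RQ1 for isotropic $\beta$: more samples never hurt optimally truncated PCA-OLS, whatever the covariance. A positive threshold $t$ has this property if and only if $t\ge\theta$.

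For RQ2 we give two sufficient conditions on the data. Independent features never hurt optimally truncated PCA-OLS (Theorem~\ref{thm:features}). Correlated features drawn from a factor model never hurt pooled PCA-OLS, at any fixed rank (Theorem~\ref{thm:factor}). In that model PCA is at least as good as every other pooled projection of the same rank. This proves a form of the conjecture in \cite{HHV} that data-dependent projections outperform data-independent ones, and extends the comparison to data-dependent competitors. Exchanging rows and columns yields a monotone learning curve for generative regression (Theorem~\ref{thm:gen}).

These inequalities have no constants and no error terms. They need no eigengap, effective-rank condition or relation between $n$ and $p$. In particular they pass to any limit with $n/p\to\gamma$, the regime asked about in \cite{HHV}.

\section{Ordering of the sample principal components}\label{sec:order}

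\begin{defn}
Two symmetric matrices are \emph{aligned} if they have a common orthonormal eigenbasis in which both lists of eigenvalues are nonincreasing.
\end{defn}

For example, $C$ is aligned with itself and with the projector onto its top $m$ eigenvectors.

\begin{theorem}\label{thm:order}
Let $B$ be aligned with $C\succ0$. Let $O$ be a Haar orthogonal matrix, and given $O$ let $X$ have $n$ i.i.d.\ rows from $\mathcal N(0,OCO^\top)$. Then
\begin{equation}\label{eq:order}
\E\big[OBO^\top\mid X\big]=\sum_{i=1}^p\bar b_i\,\tu_i\tu_i^\top,\qquad \bar b_1\ge\bar b_2\ge\dots\ge\bar b_p,
\end{equation}
where the $\bar b_i$ are functions of $(l_1,\dots,l_p)$.
\end{theorem}

The proof is in Appendix~\ref{app:order}. The rotation is only a device. For data with the fixed covariance $C$, and $i\le\min\{n,p\}$, the same numbers are $\bar b_i=\E[\tu_i^\top B\tu_i\mid l_1,\dots,l_p]$. When $B=C$ they are finite-sample counterparts of the optimal shrinkage values of Ledoit and P\'ech\'e \cite{LP}.

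The case $B=-C^{-1}$ is classical. There the posterior mean is the gradient of a convex invariant function of $S$, and the ordering is closely related to the work of Sheena and Takemura \cite{ST} on Stein's loss. Prediction requires $B=C$, which that argument does not reach once $C$ has three distinct eigenvalues. We realize the posterior as the endpoint of a Dyson Brownian motion and use the eigenvector moment flow of Bourgade and Yau \cite{BY}. The new observation is that this flow preserves order, because its rates decrease with the distance between eigenvalues. In other words, it meets the criterion of Keilson and Kester \cite{KK} for a monotone Markov chain.

The first consequence is an out-of-sample version of the Eckart--Young theorem.

\begin{cor}\label{cor:opt}
Let $B$ be aligned with $C\succ0$ and let $k\le\min\{n,p\}$. Let $\hat P$ be any estimator, possibly randomized, whose values are orthogonal projectors of rank $k$. Then
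\begin{equation}\label{eq:opt}
\int\E_{OCO^\top}\tr\big(OBO^\top\hat P\big)\,dO\ \le\ \E_C\tr\big(B\tilde P_k\big).
\end{equation}
Moreover, the right side is nondecreasing in $n$.
\end{cor}

\begin{proof}
Condition on $X$ in the model of Theorem~\ref{thm:order}. By \eqref{eq:order} and Ky Fan's maximum principle, $\hat P=\tilde P_k$ maximizes $\tr(\hat P\,\E[OBO^\top\mid X])$. For this choice the integrand in \eqref{eq:opt} does not depend on $O$, because PCA commutes with rotations. For the last claim, apply \eqref{eq:opt} with $n+1$ samples, and let $\hat P$ be PCA of the first $n$.
\end{proof}

Take $B=C$, or take $B=P_k$, the top population projector, when it is unique. It follows that PCA is \emph{exactly} minimax over every rotation-invariant class of covariances, both for the reconstruction error $\tr C(I-\hat P)$ and for $\|\hat P-P_k\|_F^2$. An estimator that is told the whole population spectrum does no better. The finite-sample optimality results that we know of for general spectra hold up to constants and under conditions on the eigenvalues; see, for instance, \cite{CMW,Wahl}.

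\section{Monotonicity properties of PCA-OLS}\label{sec:mono}

\subsection{Increasing the number of samples}

\begin{theorem}\label{thm:samples}
Let $\beta$ be isotropic.
\begin{enumerate}
\item[(a)] If $t\ge\theta$, then for every $p$, $C$ and $k$ the risk of PCA-OLS$(t,k)$ is nonincreasing in $n$. In particular this holds for optimally truncated PCA-OLS.
\item[(b)] The same is true of every spectral filter for which $f_g$ is nonincreasing.
\item[(c)] Conversely, suppose that $f_g$ is bounded and $f_g(l)<f_g(l')$ at two continuity points $0<l<l'$. Then the risk fails to be nonincreasing in $n$ for some $C$ with $p=1$. This applies to PCA-OLS$(t,1)$ whenever $0<t<\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:samples}. To obtain a monotone curve it is enough to know an upper bound on the noise-to-signal ratio $\theta$. Parts (b) and (c) reduce the question, for any filter, to a function of one variable. For example, ridge regression with penalty $\lambda\|\beta\|^2$ has $f_g(l)=(\lambda^2+\theta l)/(l+\lambda)^2$. A fixed penalty $\lambda>0$ is therefore monotone for every $C$ if and only if $\lambda\ge\theta/2$.

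\subsection{Increasing the number of features}

We use the standard model of double descent in $p$ \cite{BHX,XH}: the label depends on all the features, and the learner sees some of them. Let $C=C_1\oplus\dots\oplus C_m$ be block diagonal and let $\beta$ be isotropic. A learner that sees the first $j$ blocks experiences the others as extra noise. So \eqref{eq:pcarisk} applies to it, with noise variance $\alpha^2\theta_j$ and optimal threshold
\[
\theta_j=\theta+\sum_{i>j}\tr C_i .
\]
Let $\Risk^*(n,j)$ be the risk of optimally truncated PCA-OLS on these $j$ blocks.

\begin{theorem}\label{thm:features}
For all $C_1,\dots,C_m\succ0$, the risk $\Risk^*(n,j)$ is nonincreasing in both $n$ and $j$.
\end{theorem}

The proof is in Appendix~\ref{app:features}. The blocks may be single features with arbitrary variances, revealed in any order. In the model where OLS has its textbook peak, optimal truncation removes every ascent along both axes.

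\section{Correlated features, and comparison with other projection methods}\label{sec:factor}

\subsection{Factor models}

Often each new feature is one more noisy view of the same latent variables. Let
\begin{equation}\label{eq:factor}
X=GW+\tau\,\Xi,\qquad Y=Gb+\epsilon,\qquad \tau>0 .
\end{equation}
The rows of $G\in\R^{n\times r}$ are i.i.d.\ $\mathcal N(0,\Lambda)$, with $\Lambda=\diag(\lambda_1\ge\dots\ge\lambda_r>0)$. The loadings $W\in\R^{r\times p}$ and the errors $\Xi\in\R^{n\times p}$ have i.i.d.\ standard Gaussian entries. The matrices $G,W,\Xi$ and the noise $\epsilon$ are independent. The test sample is a further row with the same $W$, and the risk includes the average over $W$. The vector $b$ is deterministic, and we assume that the label favors the stronger factors:
\begin{equation}\label{eq:b}
|b_1|\ge|b_2|\ge\dots\ge|b_r| .
\end{equation}
The factors may be arbitrarily weak, and their number $r$ may exceed $n$, $p$ and $k$.

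\begin{theorem}\label{thm:factor}
Assume \eqref{eq:factor} and \eqref{eq:b}, and let $1\le k\le\min\{n,p\}$.
\begin{enumerate}
\item[(a)] Let $\hat Y$ be the least-squares fit of $Y$ on $k$ linearly independent columns computed from $X$ in any way, linear or not. The in-sample risk $\frac1n\E\|\hat Y-Gb\|^2$ is smallest when the columns are the top $k$ principal component scores. This smallest value is nonincreasing in $p$.
\item[(b)] Let $k\le n-2$. Pooled PCA-OLS has the smallest risk among all pooled projection methods of rank $k$. Its risk is nonincreasing in $p$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:factor}, uses Theorem~\ref{thm:order} twice: once for the rows of $G$ and once for the columns of $X$. The theorem complements the findings of \cite{BN}. Their adverse examples involve correlated or unequal errors and oversampled factors, which \eqref{eq:factor} and \eqref{eq:b} exclude. Under our assumptions no unsupervised screening or reweighting of the series based on their sample covariance can help, at any sample size.

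\subsection{Generative regression}

In the simulations of \cite[Section~7.1]{HHV}, the joint covariance of $(x,y)$ has uniformly random eigenvectors. We allow any such law.

\begin{theorem}\label{thm:gen}
Let $\Sigma\succ0$ be a random $(p+1)\times(p+1)$ matrix with a rotation-invariant law and $\E\tr\Sigma<\infty$. Given $\Sigma$, let the samples $(x,y)$ be i.i.d.\ $\mathcal N(0,\Sigma)$. For $1\le k\le\min\{n,p-2\}$, the generative regression \eqref{eq:gen} has risk
\[
\Risk=\frac{p-1}{(p+1-k)(p-k-1)}\;\E\tr\big(\Sigma(I-P)\big),
\]
where $P$ projects onto the top $k$ right singular vectors of $[X,Y]$. This risk is nonincreasing in $n$, and is at most $\frac{p-1}{p-k-1}\E y_*^2$.
\end{theorem}

The proof is also in Appendix~\ref{app:factor}. There is no peak at $n=p$, as \cite{HHV} expected of generative models. The prefactor instead grows when the number of features comes down to the latent dimension.

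\section{When more samples or features can hurt}\label{sec:hurt}

The threshold, the Gaussian law and the independence of the blocks in Section~\ref{sec:mono} cannot simply be dropped.

\begin{prop}\label{prop:hurt}
Let $\beta$ be isotropic.
\begin{enumerate}
\item[(a)] For every $n\ge1$ there is a Gaussian model in which PCA-OLS$(0,1)$, which always keeps one component, has larger risk with $n+1$ samples than with $n$.
\item[(b)] There is a non-Gaussian feature distribution for which Theorem~\ref{thm:samples}(a) fails.
\item[(c)] For every $n\ge2$ and $\sigma>0$ there are three correlated Gaussian features such that PCA-OLS, with the best choice of rank given the observed features, has larger risk on the first two features than on the first alone.
\end{enumerate}
\end{prop}

The examples are in Appendix~\ref{app:hurt}.

\section{Discussion}

Dimensionality reduction does more than keep the risk bounded. In the Gaussian models studied here, properly truncated PCA-OLS gets no worse with any additional sample or feature. The main reason is a property of PCA alone: however noisy the sample components are, the data never give a reason to prefer a later one to an earlier one.

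Three questions remain open. First, the results of Section~\ref{sec:mono} average over an isotropic $\beta$, and we do not know which fixed $\beta$ share the property. Second, in the factor model we prove monotonicity in $p$ for the in-sample risk of ordinary PCA-OLS and for the out-of-sample risk of its pooled version. We have not proved it for the out-of-sample risk of the ordinary version. Third, Theorem~\ref{thm:gen} does not cover the generative model with the exact constraint $Zq=Y$.

\appendix

\section{Proof of Theorem \ref{thm:order}}\label{app:order}

We use the following description of symmetric Dyson Brownian motion. We have rescaled time and listed the eigenvalues in decreasing order.

\begin{theoremBY}
Let $\mathsf W(s)$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent Brownian motions, with variance $2s$ on the diagonal and $s$ off it. Let $A=\sum_ia_ie_ie_i^\top$, with $a_1>\dots>a_p$ and $(e_i)$ orthonormal. The system
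\begin{align}
d\mu_i&=d\mathsf W_{ii}+\sum_{j\ne i}\frac{ds}{\mu_i-\mu_j},&\mu_i(0)&=a_i,\label{eq:dbm}\\
du_i&=\sum_{j\ne i}\frac{u_j\,d\mathsf W_{ij}}{\mu_i-\mu_j}-\frac12\sum_{j\ne i}\frac{u_i\,ds}{(\mu_i-\mu_j)^2},&u_i(0)&=e_i,\label{eq:vec}
\end{align}
has a unique strong solution, and so does \eqref{eq:dbm} by itself. Almost surely, at all times $\mu_1>\dots>\mu_p$ and the $u_i$ are orthonormal. The process $H(s)=\sum_i\mu_iu_iu_i^\top$ has the law of $A+\mathsf W(s)$.
\end{theoremBY}

\begin{lemma}\label{lem:flow}
In this setting let $B=\sum_ib_ie_ie_i^\top$ with $b_1\ge\dots\ge b_p$. Then $\E[u_i(1)^\top Bu_i(1)\mid\mu(1)]$ is almost surely nonincreasing in $i$.
\end{lemma}

\begin{proof}
The path $\mu$ is a function of the diagonal of $\mathsf W$, so it is independent of the Brownian motions that drive \eqref{eq:vec}. Condition on the whole path. The rates $w_{ij}(s)=(\mu_i(s)-\mu_j(s))^{-2}$ are then deterministic, continuous and bounded on $[0,1]$. Let $h_i(s)$ be the conditional expectation of $u_i(s)^\top Bu_i(s)$. Apply It\^o's formula to this quadratic form. The martingale term has a bounded integrand, so
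\begin{equation}\label{eq:flow}
h_i'=\sum_{j\ne i}w_{ij}\,(h_j-h_i),\qquad h_i(0)=b_i .
\end{equation}
Put $\delta_m=h_m-h_{m+1}$ for $1\le m<p$. Writing each $h_j-h_i$ as a telescoping sum gives
\[
h_i'=\sum_{m<i}\delta_m\sum_{j\le m}w_{ij}-\sum_{m\ge i}\delta_m\sum_{j>m}w_{ij}.
\]
Subtract the same identity for $i+1$:
\begin{align*}
\delta_i'={}&\sum_{m<i}\delta_m\sum_{j\le m}(w_{ij}-w_{i+1,j})+\sum_{m>i}\delta_m\sum_{j>m}(w_{i+1,j}-w_{ij})\\
&-\delta_i\Big(\sum_{j>i}w_{ij}+\sum_{j\le i}w_{i+1,j}\Big).
\end{align*}
In the first sum $j<i$, so $\mu_j$ is closer to $\mu_i$ than to $\mu_{i+1}$, and $w_{ij}\ge w_{i+1,j}$. In the second sum $j>i+1$, so $w_{i+1,j}\ge w_{ij}$.

Thus $\delta'=L(s)\delta$, where $L(s)$ is bounded and has nonnegative off-diagonal entries. Choose $\kappa$ so that $L(s)+\kappa I$ has nonnegative entries on $[0,1]$. Since $\delta(0)\ge0$, every term of the Picard series for $e^{\kappa s}\delta(s)$ is nonnegative. Hence $h_1(1)\ge\dots\ge h_p(1)$. Taking the conditional expectation given $\mu(1)$ finishes the proof.
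\end{proof}

For symmetric matrices $A$, $B$ and $T$, define
\[
M(T)=\frac{\int OBO^\top\exp\big(\tfrac12\tr(TOAO^\top)\big)\,dO}{\int\exp\big(\tfrac12\tr(TOAO^\top)\big)\,dO}.
\]

\begin{lemma}\label{lem:M}
Let $B$ be aligned with $A$. If $T=\sum_it_iv_iv_i^\top$ with $t_1\ge\dots\ge t_p$ and $(v_i)$ orthonormal, then $M(T)=\sum_im_i(t)\,v_iv_i^\top$ with $m_1(t)\ge\dots\ge m_p(t)$.
\end{lemma}

\begin{proof}
Invariance of Haar measure gives $M(UTU^\top)=UM(T)U^\top$ for every orthogonal $U$. Taking for $U$ the diagonal sign matrices shows that $M(\diag t)$ is diagonal. This gives the stated form, with $m_i(t)=M(\diag t)_{ii}$. Each $m_i$ is continuous in $(t,A)$. We may therefore perturb $A$ in the common eigenbasis, assume that its eigenvalues are distinct, and prove the ordering for almost every $t$.

Let $O$ be Haar and independent of $H$, and put $T=OH(1)O^\top$. Given $O$, the matrix $T$ has density proportional to $\exp(-\frac14\|T-OAO^\top\|_F^2)$. By Bayes' formula, $\E[OBO^\top\mid T]=M(T)$. The eigenvalues of $T$ are $\mu(1)$, and its eigenvectors are $v_i=\pm Ou_i(1)$. Therefore
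\[
m_i(\mu(1))=\E\big[v_i^\top OBO^\top v_i\mid T\big]=\E\big[u_i(1)^\top Bu_i(1)\mid T\big].
\]
The left side is a function of $\mu(1)$, so it also equals $\E[u_i(1)^\top Bu_i(1)\mid\mu(1)]$. By Lemma~\ref{lem:flow} it is almost surely nonincreasing in $i$. The vector $\mu(1)$ has a positive density on $\{t_1>\dots>t_p\}$, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
The likelihood of $O$ given $X$ is proportional to $\exp(-\frac12\tr(SOC^{-1}O^\top))$. Hence $\E[OBO^\top\mid X]=M(S)$ with $A=-C^{-1}$. The map $c\mapsto-1/c$ is increasing on $(0,\infty)$, so $B$ is aligned with $A$, and Lemma~\ref{lem:M} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:samples}}\label{app:samples}

We prove (a) and (b) together. Let $\phi_i$ be as in \eqref{eq:pcarisk} for (a), and let $\phi_i=f_g$ for (b). In both cases each $\phi_i$ is nonincreasing, takes values in $[0,1]$, and satisfies $\phi_i\le\phi_{i+1}$. For (a) this is where $t\ge\theta$ is used. The matrix $F(S)=\sum_i\phi_i(l_i)\tu_i\tu_i^\top$ thus has eigenvalues $\phi_1(l_1)\le\dots\le\phi_p(l_p)$, and the risk is $\sigma^2+\alpha^2\E\tr(CF(S))$.

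This risk is unchanged when $C$ is rotated. We may therefore compute it in the model of Theorem~\ref{thm:order}. Let $X$ have $n+1$ rows and $S=X^\top X$. Let $S'\preceq S$ be formed from the first $n$ rows. By Weyl's inequality its eigenvalues satisfy $l_i'\le l_i$. By Theorem~\ref{thm:order},
\[
\bar C=\E[OCO^\top\mid X]=\sum_i\bar c_i\tu_i\tu_i^\top,\qquad \bar c_1\ge\dots\ge\bar c_p\ge0 .
\]
The trace of a product of symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues (von Neumann). Hence
\[
\tr\big(\bar CF(S')\big)\ \ge\ \sum_i\bar c_i\,\phi_i(l_i')\ \ge\ \sum_i\bar c_i\,\phi_i(l_i)\ =\ \tr\big(\bar CF(S)\big).
\]
Both $F(S)$ and $F(S')$ are functions of $X$. Taking expectations gives $\E\tr(OCO^\top F(S'))\ge\E\tr(OCO^\top F(S))$, which is the claim.

For (c), take $p=1$ and $C=c$. The risk with $n$ samples is $\sigma^2+\alpha^2c\,\E f_g(c\chi^2_n)$. Let $n=\lfloor l/c\rfloor$ and $n'=\lfloor l'/c\rfloor$. As $c\to0$, the law of large numbers and bounded convergence give $\E f_g(c\chi_n^2)\to f_g(l)$ and $\E f_g(c\chi_{n'}^2)\to f_g(l')$. So for small $c$ we have $n<n'$, and the risk is larger at $n'$. For PCA-OLS choose $0<l<t<l'<\theta$. \qed

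\section{Proof of Theorem \ref{thm:features}}\label{app:features}

For $\vartheta\ge0$, let $\psi_\vartheta(s)=1$ if $s\le\vartheta$ and $\psi_\vartheta(s)=\vartheta/s$ if $s>\vartheta$. Let $X_1$ hold the first $j$ blocks, with covariance $D$, and put $S_1=X_1^\top X_1$. By \eqref{eq:pcarisk},
\[
\Risk^*(n,j)/\alpha^2=\theta_j+\E\tr\big(D\,\psi_{\theta_j}(S_1)\big).
\]
Monotonicity in $n$ follows from Theorem~\ref{thm:samples}(a).

Let $X_2$ hold block $j+1$. Put $S=[X_1,X_2]^\top[X_1,X_2]$ and $\vartheta=\theta_{j+1}$, so that $\theta_j=\vartheta+\tr C_{j+1}$. Let $F$ be the upper left block of $\psi_\vartheta(S)$. The lower right block is at most the identity, so
\[
\Risk^*(n,j+1)/\alpha^2\le\vartheta+\tr C_{j+1}+\E\tr(DF)=\theta_j+\E\tr(DF).
\]
It suffices to show that
\begin{equation}\label{eq:loewner}
\E[F\mid X_1]\preceq\psi_{\theta_j}(S_1).
\end{equation}

We first check that the left side is diagonal in an eigenbasis of $S_1$. If $X_1u=0$, then $(u,0)$ is in the kernel of $S$, so $Fu=u$. Now let $u$ be a unit eigenvector of $S_1$ with eigenvalue $l>0$, and put $v=X_1u/\sqrt l$. Then
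\[
\big[X_1,\ (I-2vv^\top)X_2\big]=(I-2vv^\top)\big[X_1(I-2uu^\top),\ X_2\big].
\]
So replacing $X_2$ by $(I-2vv^\top)X_2$ conjugates $F$ by $I-2uu^\top$. This replacement preserves the law of $X_2$ given $X_1$. Hence $\E[F\mid X_1]$ commutes with $uu^\top$, and $u$ is one of its eigenvectors.

It remains to bound $\E[u^\top Fu\mid X_1]$. It is at most $1$, which is enough when $l\le\theta_j$. Let $l>\theta_j$, so that $l>\vartheta$. As in the classical Chebyshev--Markov inequalities, we use a quadratic majorant:
\begin{equation}\label{eq:quad}
\psi_\vartheta(s)\le\frac\vartheta l-\frac{\vartheta(s-l)}{l^2}+\frac{(s-l)^2}{l^2}\qquad(s\ge0).
\end{equation}
Indeed, the right side minus the left equals $(1-\vartheta/s)(s-l)^2/l^2$ for $s>\vartheta$, and $(\vartheta-s)(2l-s)/l^2$ for $s\le\vartheta$.

For $w=(u,0)$ we have $(S-lI)w=(0,\sqrt l\,X_2^\top v)$. Thus $w^\top(S-lI)w=0$ and $\|(S-lI)w\|^2=l\|X_2^\top v\|^2$. The spectral theorem and \eqref{eq:quad} give
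\[
u^\top Fu=w^\top\psi_\vartheta(S)\,w\le\frac{\vartheta+\|X_2^\top v\|^2}{l}.
\]
Given $X_1$, the vector $X_2^\top v$ is $\mathcal N(0,C_{j+1})$. The right side therefore has conditional expectation $\theta_j/l=\psi_{\theta_j}(l)$. This proves \eqref{eq:loewner}. \qed

\section{Proofs of Theorems \ref{thm:factor} and \ref{thm:gen}}\label{app:factor}

\begin{proof}[Proof of Theorem \ref{thm:factor}(a)]
Let $P$ project onto the span of the $k$ columns. It is a function of $X$, and possibly of independent randomness. Then
\[
\E\|PY-Gb\|^2=\E\|Gb\|^2-\E\|PGb\|^2+k\sigma^2,
\]
so we must maximize $\E\|PGb\|^2$. Changing the sign of one column of $G$ and of the matching row of $W$ preserves both $X$ and the joint law. The cross terms in $b^\top G^\top PGb$ therefore have mean zero, and
\[
\E\|PGb\|^2=\E\tr(PGBG^\top),\qquad B=\diag(b_1^2,\dots,b_r^2).
\]
By \eqref{eq:b}, $B$ is aligned with $\Lambda$.

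\emph{Rows of $G$.} Let $O$ be an independent $r\times r$ Haar matrix, and put $G'=GO^\top$ and $W'=OW$. Then $X=G'W'+\tau\Xi$, and $W'$ is standard Gaussian and independent of $(G',O)$. So $X$ and $O$ are independent given $G'$. Since $GBG^\top=G'(OBO^\top)G'^\top$, we get
\[
\E\|PGb\|^2=\E\tr(PJ),\qquad J=G'\,\E[OBO^\top\mid G']\,G'^\top .
\]
Given $O$, the rows of $G'$ are i.i.d.\ $\mathcal N(0,O\Lambda O^\top)$. Write $G'G'^\top=\sum_i\nu_iv_iv_i^\top$, summing over the nonzero eigenvalues in decreasing order. Theorem~\ref{thm:order} gives $J=\sum_i\nu_i\bar b_iv_iv_i^\top$, where $\bar b_1\ge\bar b_2\ge\dots\ge0$ are functions of $\nu$. Hence $J$ is aligned with $K=G'G'^\top+\tau^2I\succ0$.

\emph{Columns of $X$.} Given $(K,J)$, the $p$ columns of $X$ are i.i.d.\ $\mathcal N(0,K)$. For every $n\times n$ orthogonal $U$, the matrix $UG'$ has the law of $G'$, so $(UKU^\top,UJU^\top)$ has the law of $(K,J)$. We may thus generate $(K,J)$ by drawing an aligned pair $(K_0,J_0)$ and conjugating it by an independent Haar matrix. Condition on $(K_0,J_0)$, and apply Corollary~\ref{cor:opt} in dimension $n$ with $p$ samples. It shows that $\E\tr(PJ)$ is largest when $P$ projects onto the top $k$ eigenvectors of $XX^\top$, and that this largest value is nondecreasing in $p$. These eigenvectors span the same space as the top $k$ principal component scores.
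\end{proof}

The next lemma turns an in-sample error into an out-of-sample one. For a fixed set of Gaussian regressors it is the classical formula behind the $S_p$ criterion \cite{BF}. We need it for a subspace that depends on the data.

\begin{lemma}\label{lem:loo}
Let $1\le k\le m-2$. Let $P$ be a random orthogonal projector of rank $k$ on $\R^{m+1}$ and let $\xi\in\R^{m+1}$ be a random vector. Suppose that $(UPU^\top,U\xi)$ has the law of $(P,\xi)$ for every orthogonal $U$. Let $\hat\xi$ be the vector in the range of $P$ that best fits the first $m$ coordinates of $\xi$. Then
\[
\E(\xi_{m+1}-\hat\xi_{m+1})^2=\frac{m-1}{(m+1-k)(m-k-1)}\;\E\|(I-P)\xi\|^2 .
\]
\end{lemma}

\begin{proof}
Let $e$ be the last coordinate vector and $P_\perp=I-P$. By invariance $P_\perp e\ne0$ almost surely. Minimize $\|\xi-se-z\|^2$ over $s\in\R$ and $z$ in the range of $P$. Eliminating $s$ first gives $z=\hat\xi$ and $s=\xi_{m+1}-\hat\xi_{m+1}$. Eliminating $z$ first gives $s=e^\top P_\perp\xi/\|P_\perp e\|^2$.

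By invariance we may replace $e$ by a uniform unit vector $v$ independent of $(P,\xi)$. Write $P_\perp v=\rho\,\omega$ with $\rho>0$ and $\|\omega\|=1$. Given $(P,\xi)$, the direction $\omega$ is uniform on the unit sphere of the range of $P_\perp$. It is independent of $\rho^2\sim\mathrm{Beta}(\frac{m+1-k}2,\frac k2)$. Now $s=\omega^\top P_\perp\xi/\rho$, and conditionally
\[
\E(\omega^\top P_\perp\xi)^2=\frac{\|P_\perp\xi\|^2}{m+1-k},\qquad \E\rho^{-2}=\frac{m-1}{m-k-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}(b)]
Let $\bar G$, $\bar X$ and $\bar Y$ include the test row, and let $P$ project onto the column space of $\bar X\Pi$. Multiplying $(\bar X,\bar Y)$ on the left by an orthogonal matrix preserves its law and leaves $\bar X^\top\bar X$, and hence $\Pi$, unchanged. Lemma~\ref{lem:loo} applies with $m=n$ and $\xi=\bar Y$, and gives
\[
\Risk=\frac{n-1}{(n+1-k)(n-k-1)}\Big(\E\|\bar Gb\|^2-\E\|P\bar Gb\|^2+(n+1-k)\sigma^2\Big).
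\]
By the proof of (a) with $n+1$ rows, PCA maximizes $\E\|P\bar Gb\|^2$, and the maximum is nondecreasing in $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
By the Eckart--Young theorem, the row space of $[Q,q]$ in \eqref{eq:gen} is the range of $P$. The prediction is the last coordinate of the vector in this range whose first $p$ coordinates best fit $x_*$. Since the law of $\Sigma$ is rotation invariant, Lemma~\ref{lem:loo} applies with $m=p$ and $\xi=(x_*,y_*)$. This gives the formula for $\Risk$.

Now condition on $\Sigma$ and apply Corollary~\ref{cor:opt} with $B=C=\Sigma$. It shows that $\E\tr(\Sigma(I-P))$ is nonincreasing in $n$. Taking a constant projector for $\hat P$ in \eqref{eq:opt} bounds the same quantity by $\frac{p+1-k}{p+1}\E\tr\Sigma=(p+1-k)\E y_*^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:hurt}}\label{app:hurt}

Take $\alpha=1$ throughout.

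(a) Let $C=1\oplus(a/d)I_d$ and $\theta=2a$. By \eqref{eq:pcarisk}, the risk is $\sigma^2+\tr C+\E[\tu_1^\top C\tu_1\,(\theta/l_1-1)]$. Let $z$ be the first column of $X$ and $\chi=\|z\|^2\sim\chi^2_n$. As $d\to\infty$ we have $XX^\top\to zz^\top+aI$ in probability. Hence $l_1\to\chi+a$ and $\tu_1^\top C\tu_1\to\chi/(\chi+a)$. For $d\ge a$ we have $\tu_1^\top C\tu_1\le1$. Also $l_1\ge(XX^\top)_{11}\ge a\chi^2_d/d$, which gives uniform integrability. So the last term of the risk tends to
\[
\E\,\frac{\chi(a-\chi)}{(\chi+a)^2}.
\]
By dominated convergence, $a$ times this limit tends to $n$ as $a\to\infty$. Taking $a$ and then $d$ large, the risk is larger at $n+1$ than at $n$.

(b) Let $x=\pm e_1$ with probability $0.9$ and $x=\pm2e_2$ with probability $0.1$, with symmetric signs. Then $C=\diag(0.9,0.4)$. Take $\sigma=t=0$ and $k=1$. Formula \eqref{eq:pcarisk} does not use Gaussianity, and it gives the risk $0.4+0.5\,\mathbb P(\tu_1=\pm e_2)$. This probability is $0.1$ for $n=1$ and $0.19$ for $n=2$.

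(c) Let $z_1,z_2$ be independent standard Gaussians and let $x=(\delta^2z_1,\ \delta z_2,\ z_1)$, a Gaussian vector of rank two. Let $Z=[Z_1,Z_2]\in\R^{n\times2}$ hold the training values of $(z_1,z_2)$. As $\delta\to0$ the label tends to $\beta_3z_1+\epsilon$. On the first feature alone, the best rank gives a risk that tends to
\[
\sigma^2+\E\min\{1,\ \sigma^2/\|Z_1\|^2\}.
\]
On the first two features, condition on $Z$. Rank $0$ has limiting risk $\sigma^2+1$. With rank $1$ the prediction is a multiple of $z_2+O(\delta^2)z_1$, so the limiting risk is at least $\sigma^2+1$. Rank $2$ is OLS on $Z$, with limiting risk $\sigma^2+\sigma^2\tr(Z^\top Z)^{-1}$. By Fatou's lemma, the lower limit of the best risk is at least
\[
\sigma^2+\E\min\{1,\ \sigma^2\tr(Z^\top Z)^{-1}\}.
\]
This is strictly larger, because $\tr(Z^\top Z)^{-1}>1/\|Z_1\|^2$ almost surely and $\|Z_1\|^2>\sigma^2$ with positive probability. \qed

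\end{document}
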